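\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage{xcolor}
\usepackage{empheq}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
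\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CC}{\overleftarrow{CC}_{\mathcal{S}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\Pro}{P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Backward Bregman Circumcenters: Cycles and Sharp Limits of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved a convergence theorem for the forward Bregman circumcenter method and left the backward method untreated. We determine how far that theorem extends to the backward method.

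Consider a Legendre function on $\R^n$ and $m$ Bregman isometries with a common fixed point in the interior of its domain. The backward method converges globally if $m=1$ or $n\leq2$. It converges locally if $m=2$ and the function is $C^2$ with positive definite Hessian near the fixed point. These bounds on $m$ and $n$ are sharp. For $m=2$ and $n=3$ there can be an attracting cycle. Moreover, there are three fixed permutations of twenty coordinates for which \emph{every} nonquadratic Legendre function $\sum_l\varphi(x_l)$ has cycles arbitrarily close to a common fixed point. For even $\varphi$, we characterize global convergence for all finite families of coordinate reflections, in all dimensions, by a cyclic inequality. It holds for $|\cdot|^q/q$ exactly when $q\leq2$, it holds for all even $\varphi$ with $1\leq\varphi''\leq\kappa$ exactly when $\kappa\leq2$, and it fails for the centered Fermi--Dirac entropy.
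\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 47J25; Secondary 65K05, 52A41.

\noindent{\bfseries Keywords:} Bregman distance, Legendre function, Bregman isometry, backward Bregman circumcenter, Bregman circumcenter method, cycle, counterexample.
}

\section{Introduction}

In what follows, $\mathbb{N}=\{0,1,2,\ldots\}$, the integers $m$ and $n$ are positive, and
\begin{empheq}[box=\mybluebox]{equation*}
f\colon\R^n\to\left]-\infty,+\infty\right]\text{ is a Legendre function and }U:=\inte\dom f.
\end{empheq}

Circumcenter methods were introduced in \cite{BBS2018} to accelerate the Douglas--Rachford method. Under the Euclidean distance they converge for all finite families of isometries that contain the identity and have a common fixed point (see \cite{BOW2020}, and \cite{BOW2021} for rates). A Bregman distance is not symmetric, so it has a forward and a backward circumcenter \cite{OW2021}. The backward one has a computational advantage: it is found by solving a linear system \cite[Proposition~3.6]{OW2021}, whereas the forward one generally requires a nonlinear system.

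Ouyang \cite[Theorems~4.12 and~4.14]{Ouyang} extended the Euclidean convergence theorem to the forward method induced by Bregman isometries. The discussion after \cite[Theorem~4.11]{Ouyang} points out that the argument does not carry over to the backward method. The later works \cite{BelloCruz2026,Nielsen2026} study the geometry of Bregman circumcenters, but we know of no convergence theorem or counterexample for the backward iteration.

We show that the convergence theorem itself fails for the backward method, and we locate the point at which it fails. Our main results are the following. In all of them the isometries have a common fixed point in $U$.
\begin{itemize}
\item[\textbf{R1:}] By Theorem~\ref{thm:positive}, the backward method converges globally if $m=1$ or $n\leq2$. For $m=2$, it converges locally and linearly near a common fixed point around which $f$ is $C^2$ with positive definite Hessian. Example~\ref{ex:attracting} has $m=2$, $n=3$, a smooth strongly convex $f$, and an attracting cycle.
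\item[\textbf{R2:}] Theorem~\ref{thm:three} exhibits three permutation matrices on $\R^{20}$ for which the backward method associated with $f(x)=\sum_l\varphi(x_l)$ converges, even locally at all constant vectors, only if $\varphi$ is quadratic. The negative entropy, the Burg entropy and the Fermi--Dirac entropy have cycles arbitrarily close to every constant vector in $U$.
\item[\textbf{R3:}] Theorem~\ref{thm:criterion} characterizes the even $\varphi$ for which the backward method converges for all finite families of coordinate reflections, in all dimensions. Corollary~\ref{cor:thresholds} gives two sharp thresholds: exponent $2$ and condition number $2$. Cycles occur for the Fermi--Dirac entropy with the isometries $x_l\mapsto1-x_l$ used in \cite[Examples~4.10 and~4.16]{Ouyang}.
\end{itemize}
Along all of our cycles the circumcenter exists, is unique and lies in $U$. Thus the failure is not caused by an ill-defined step.

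Section~\ref{sec:prelim} contains definitions and a normal form. Sections~\ref{sec:two}, \ref{sec:three} and~\ref{sec:flips} prove \textbf{R1}, \textbf{R2} and \textbf{R3}, respectively.

As for notation, $\Id$ is the identity, $\one$ is the vector of ones, $\one_\Lambda$ is the $0$--$1$ vector with support $\Lambda$, and $x\odot y$ is the coordinatewise product. The orthogonal projector onto a subspace $W$ is $\Pro_W$, the closed ball with center $x$ and radius $\delta$ is $B[x;\delta]$, and $\Z_N$ denotes the integers modulo $N$. A function of one variable acts on vectors coordinatewise.

\section{Bregman isometries and circumcenters}\label{sec:prelim}

Recall that a proper closed convex function $f$ on $\R^n$ is \emph{Legendre} if $U\neq\varnothing$, $f$ is differentiable and strictly convex on $U$, and $\norm{\nabla f}$ tends to $+\infty$ at every boundary point of $U$. In this case $\nabla f$ is strictly monotone and maps $U$ homeomorphically onto an open set \cite[Theorem~26.5]{Rockafellar}. The \emph{Bregman distance} is
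\[
\D_f(x,y):=f(x)-f(y)-\innp{\nabla f(y),x-y}\qquad(x\in\dom f,\ y\in U).
\]
It is continuous on $U\times U$, and it is positive unless $x=y$.

\begin{definition}{\rm\cite[Definitions~4.4 and~4.7]{Ouyang}}
An operator $T\colon\R^n\to\R^n$ is a \emph{Bregman isometry} if it maps $\dom f$ into $\dom f$ and $U$ into $U$, and $\D_f(Tx,Ty)=\D_f(x,y)$ on $\dom f\times U$. Given Bregman isometries $T_1,\ldots,T_m$, set $\cS:=\{\Id,T_1,\ldots,T_m\}$ and $\cS(x):=\{x,T_1x,\ldots,T_mx\}$. The \emph{backward Bregman circumcenter mapping} is defined for $x\in U$ by
\begin{empheq}[box=\mybluebox]{equation*}
\CC(x):=\{p\in\aff\cS(x)\cap\dom f:\ \D_f(p,x)=\D_f(p,T_1x)=\cdots=\D_f(p,T_mx)\}.
\end{empheq}
The forward mapping is obtained by exchanging the arguments of $\D_f$ and requiring $p\in U$.
\end{definition}

We always assume that $F:=U\cap\bigcap_i\Fix T_i\neq\varnothing$. An \emph{orbit} is a sequence $(x^{(k)})_{k\in\mathbb{N}}$ in $U$ with $\CC(x^{(k)})=\{x^{(k+1)}\}$ for every $k$. A \emph{cycle} is a nonconstant periodic orbit. The backward method \emph{converges from $x$} if there is an orbit that starts at $x$ and converges to a point of $F$.

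\begin{fact}{\rm\cite[Theorems~3.3 and~4.7]{BOW2020}}\label{fact:euclid}
If $f=\frac12\norm{\cdot}^2$, then the method converges from every point of $\R^n$.
\end{fact}

The next lemma is the form that the linear system of \cite[Proposition~3.6]{OW2021} takes for orthogonal matrices.

\begin{lemma}\label{lem:system}
Suppose that each $T_i$ is an orthogonal matrix with $T_i(U)\subseteq U$ and $f\circ T_i=f$ on $U$. Let $x\in U$. Then $\nabla f(T_ix)=T_i\nabla f(x)$, and $p\in\CC(x)$ if and only if $p\in\dom f$,
\begin{equation}\label{eq:system}
p\in x+\spn\{(T_i-\Id)x\}_{i=1}^m,\quad\text{and}\quad(\forall i)\ \ \innp{p,(T_i-\Id)\nabla f(x)}=0.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $f\circ T_i=f$ gives the first assertion. Hence $\D_f(p,x)-\D_f(p,T_ix)=\innp{p,(T_i-\Id)\nabla f(x)}$.
\end{proof}

Adding an affine function to $f$ does not change $\D_f$, and $\CC$ is equivariant under invertible affine changes of variables. These operations reduce the general case to that of Lemma~\ref{lem:system}.

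\begin{lemma}\label{lem:normal}
Let $z\in F$. After the operations just described, we may assume that $z=0$ and that each $T_i$ agrees on $U$ with an orthogonal matrix and satisfies $f\circ T_i=f$ on $U$. If $f$ is $C^2$ near $z$ with $\nabla^2f(z)$ positive definite, we may also assume that $\nabla^2f(0)=\Id$.
\end{lemma}

\begin{proof}
Arrange that $z=0$, $f(0)=0$ and $\nabla f(0)=0$, and let $T=T_i$. Then $f=\D_f(\cdot,0)$, so $f\circ T=f$ on $U$. Since $\innp{\nabla f(y),x}=f(x)+\D_f(0,y)-\D_f(x,y)$, we get
\begin{equation}\label{eq:pairing}
(\forall x,y\in U)\qquad\innp{\nabla f(Ty),Tx}=\innp{\nabla f(y),x}.
\end{equation}
As $U$ and $\nabla f(U)$ are open, there are $x_1,\ldots,x_n,y_1,\ldots,y_n\in U$ such that $(x_j)_j$ and $(\nabla f(y_j))_j$ are bases. By \eqref{eq:pairing}, $(\nabla f(Ty_j))_j$ is a basis as well. Now \eqref{eq:pairing} with $y=y_1,\ldots,y_n$ shows that $T$ agrees on $U$ with an invertible linear map.

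For small $\varepsilon>0$, the set $\{f\leq\varepsilon\}$ is a compact convex neighborhood of $0$ contained in $U$, with boundary $\{f=\varepsilon\}$. So every $T_i$ belongs to the compact group of linear maps that preserve the gauge of this set. This group preserves an inner product, and we choose coordinates that are orthonormal for it. In the $C^2$ case, $f\circ T_i=f$ shows that we may use the inner product $\innp{\cdot,\nabla^2f(0)\,\cdot}$.
\end{proof}

\section{One or two Bregman isometries}\label{sec:two}

We begin with the cases in which the backward method does converge.

\begin{theorem}\label{thm:positive}
The following statements hold.
\begin{enumerate}
\item If $m=1$ or $n\leq2$, then the backward method converges from every point of $U$.
\item Suppose that $m=2$, that $z\in F$, and that $f$ is $C^2$ near $z$ with $\nabla^2f(z)$ positive definite. Then the backward method converges linearly from every point of some neighborhood of $z$.
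\end{enumerate}
\end{theorem}

\begin{proof}
We use the normal form of Lemma~\ref{lem:normal} and set $W:=\bigcap_i\ker(T_i-\Id)$. The range of each $T_i-\Id$ lies in $W^\perp$, so $\Pro_W$ is constant along orbits. If $x\in W\cap U$, then $\CC(x)=\{x\}$.

(i): Suppose that $\cS(x)$ has at least three points. Then $n=2$. Both $\cS(x)$ and $\nabla f(\cS(x))=\cS(\nabla f(x))$ contain three distinct points of a circle, so both affinely span $\R^2$. By \eqref{eq:system}, $\CC(x)=\{0\}$, and the method terminates.

Suppose next that $\cS(x)=\{x,y\}$ with $y\neq x$. The function $p\mapsto\D_f(p,y)-\D_f(p,x)$ is affine, positive at $x$ and negative at $y$. Hence $\CC(x)=\{p\}$, where
\begin{equation}\label{eq:twopoint}
p=x+t(y-x),\qquad t=\frac{\D_f(x,y)}{\D_f(x,y)+\D_f(y,x)}\in\left]0,1\right[,\qquad\norm{p}^2=\norm{x}^2-t(1-t)\norm{y-x}^2.
\end{equation}
Thus the orbit from any $x^{(0)}\in U$ exists, and we may assume that all of its steps have the form \eqref{eq:twopoint}.

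Let $G$ be the closure of the set of finite products of elements of $\cS$. For $\gamma\in G$, the set $\gamma(U)$ is open and contained in $\overline U$, hence in $U$. So the orbit stays in the compact set $\conv(Gx^{(0)})\subseteq U$. Let $\bar x$ be a cluster point, and suppose that $T_i\bar x\neq\bar x$. For iterates $x$ near $\bar x$ we have $y=T_ix$, and $t(1-t)\norm{y-x}^2$ is bounded away from $0$ by continuity. This contradicts \eqref{eq:twopoint}. Hence $\bar x\in W$, and so $\bar x=\Pro_Wx^{(0)}$.

(ii): We have $z=0$ and $\nabla^2f(0)=\Id$. Choose $c\in\left]0,1\right]$ such that $\max_i\norm{(T_i-\Id)y}\geq c\norm{y}$ on $W^\perp$. Set $\eta:=c^2/16$, and choose $\delta>0$ such that $B[0;\delta]\subseteq U$ and $\nabla f-\Id$ is $(c\eta/4)$-Lipschitz on $B[0;\delta]$.

Let $x\in B[0;\delta]\smallsetminus W$, $y:=x-\Pro_Wx$ and $E:=\spn\{(T_1-\Id)x,(T_2-\Id)x\}$. The two or three distinct points of $\cS(x)$ lie on a sphere of radius $\norm{y}$, so they are affinely independent. Hence there is a linear map $M\colon E\to W^\perp$ with $M(a-b)=\nabla f(a)-\nabla f(b)$ for $a,b\in\cS(x)$. We claim that
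\begin{equation}\label{eq:M}
(\forall d\in E)\qquad\norm{Md-d}\leq\eta\norm{d}.
\end{equation}
This is clear for two points. For three points, the triangle $\cS(x)$ has circumradius at most $\norm{y}$ and a side of length at least $c\norm{y}$. By the law of sines, the opposite angle has sine at least $c/2$. The unit vectors $e_1,e_2$ along the sides of this angle satisfy $\norm{Me_j-e_j}\leq c\eta/4$ and $\norm{\alpha_1e_1+\alpha_2e_2}\geq\frac c2\max_j|\alpha_j|$. This proves \eqref{eq:M}.

The solutions of \eqref{eq:system} are the points $p=\Pro_Wx+q$ with $q\in y+E$ and $q\perp M(E)$. There is exactly one, because $\innp{d,Md}\geq(1-\eta)\norm{d}^2$ on $E$. Let $q_0$ be the point of least norm in $y+E$, and let $d:=q-q_0\in E$. Then
\[
\norm{q_0}^2\leq\min_i\norm{\tfrac12(y+T_iy)}^2\leq(1-c^2/4)\norm{y}^2,\qquad
(1-\eta)\norm{d}^2\leq\innp{d,Md}=\innp{q_0,d-Md}\leq\eta\norm{q_0}\norm{d}.
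\]
Therefore
\[
\norm{q}\leq\frac{\norm{q_0}}{1-\eta}\leq\frac{1-c^2/8}{1-c^2/16}\norm{y}.
\]
In particular $p\in B[0;\delta]$, so $\CC(x)=\{p\}$, and the assertion follows by induction.
\end{proof}

In the first case not covered by Theorem~\ref{thm:positive}(i), convergence can fail on an open set.

\begin{example}\label{ex:attracting}
Let $n=3$, $T_1:=\diag(-1,1,-1)$ and $T_2:=\diag(1,-1,-1)$. There is a strongly convex $f\in C^\infty(\R^3)$ with Lipschitz gradient such that $T_1,T_2$ are Bregman isometries and $\CC$ has a cycle of period $4$ that attracts all nearby points.
\end{example}

\begin{proof}
Let $G:=\{\Id,T_1,T_2,T_1T_2\}$ and $\lambda:=1+\sqrt2$, so that $\lambda^2=2\lambda+1$. Set
\[
a:=(1,1,1),\quad a^*:=(\lambda,\lambda,-1),\quad b:=-(\lambda,\lambda,\lambda^2),\quad b^*:=-(2,2,2).
\]
Let $\sigma_\varepsilon$ be the maximum of the eight linear forms $\innp{\gamma(a^*-\varepsilon a),\cdot}$ and $\innp{\gamma(b^*-\varepsilon b),\cdot}$, where $\gamma\in G$. Let $f$ be the sum of $\frac\varepsilon2\norm{\cdot}^2$ and the convolution of $\sigma_\varepsilon$ with a radial mollifier. For $\varepsilon>0$, this function is $G$-invariant, smooth and strongly convex, and it has bounded Hessian.

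For $\varepsilon=0$, the form $\innp{a^*,\cdot}$ has the value $2\lambda-1>2$ at $a$, where the other seven are at most $2$. The form $\innp{b^*,\cdot}$ has the value $4\lambda+2\lambda^2>3\lambda^2$ at $b$, where the other seven are at most $3\lambda^2$. So, if $\varepsilon$ and the support of the mollifier are small,
\[
\nabla f(x)=a^*+\varepsilon(x-a)\ \text{ near }a,\qquad\nabla f(x)=b^*+\varepsilon(x-b)\ \text{ near }b.
\]

The points of $\aff\cS(x)$ are $(\rho_1x_1,\rho_2x_2,-\rho_3x_3)$ with $\rho_1+\rho_2+\rho_3=1$. With $w_j:=x_j\,\partial_jf(x)$, the equations in \eqref{eq:system} read $\rho_1w_1=\rho_2w_2=\rho_3w_3$. Near $a$ and near $b$ they have the unique solution $\rho_j=w_j^{-1}/\sum_lw_l^{-1}$. At $a$ and $b$ this solution is, respectively,
\[
\rho_a=(-\lambda,-\lambda,\lambda^2),\qquad\rho_b=(\lambda^{-1},\lambda^{-1},\lambda^{-2}).
\]
Hence $\CC(a)=\{b\}$ and $\CC(b)=\{T_1T_2a\}$. Since $\CC$ commutes with $G$, the points $a,b,T_1T_2a,T_1T_2b$ form a cycle.

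For stability, use the local coordinates $\ln|x_j|$. Near $a$ and near $b$,
\[
d\ln|w_j|=(1+\varepsilon x_j^2/w_j)\,d\ln|x_j|,\qquad d\ln|\rho_j|=-d\ln|w_j|+\sum_l\rho_l\,d\ln|w_l|.
\]
So the Jacobian of $\CC$ at $x\in\{a,b\}$ is $J_x=\one\rho_x^{\mathsf T}-\varepsilon(\Id-\one\rho_x^{\mathsf T})E_x$, where
\[
E_a=\diag(\lambda^{-1},\lambda^{-1},-1),\qquad E_b=\tfrac12\diag(\lambda,\lambda,\lambda^2).
\]
The Jacobian of $T_1T_2\circ\CC^{\,2}$ at its fixed point $a$ is $J_bJ_a$. At $\varepsilon=0$ this matrix equals $\one\rho_a^{\mathsf T}$, with eigenvalues $1,0,0$. The derivative in $\varepsilon$ of the simple eigenvalue $1$ is
\[
\rho_a^{\mathsf T}\,\frac{d(J_bJ_a)}{d\varepsilon}\Big|_{\varepsilon=0}\one=(\rho_b-\rho_a)^{\mathsf T}(E_b-E_a)\one=-12-4\sqrt2<0.
\]
Thus the spectral radius of $J_bJ_a$ is less than $1$ for small $\varepsilon>0$.
\end{proof}

\section{Three permutations}\label{sec:three}

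From now on, $\varphi$ is a Legendre function on $\R$ and
\begin{empheq}[box=\mybluebox]{equation*}
f(x):=\sum_{l=1}^n\varphi(x_l).
\end{empheq}
Every permutation matrix is then a Bregman isometry that fixes the constant vectors. Define three permutation matrices on $\R^{10}=\R^4\times\R^3\times\R^3$ by
\begin{align*}
R_1(\xi;\eta;\zeta)&:=(\xi_2,\xi_3,\xi_4,\xi_1;\ \eta_2,\eta_1,\eta_3;\ \zeta_2,\zeta_3,\zeta_1),\\
R_2(\xi;\eta;\zeta)&:=(\xi_3,\xi_2,\xi_1,\xi_4;\ \eta_2,\eta_3,\eta_1;\ \zeta_1,\zeta_2,\zeta_3),\\
R_3(\xi;\eta;\zeta)&:=(\xi_3,\xi_4,\xi_1,\xi_2;\ \eta_3,\eta_2,\eta_1;\ \zeta_2,\zeta_3,\zeta_1),
\end{align*}
and three on $\R^{20}=\R^{10}\times\R^{10}$ by
\begin{equation}\label{eq:T}
T_1:=R_1\oplus R_2,\qquad T_2:=R_2\oplus R_1,\qquad T_3:=R_3\oplus R_3.
\end{equation}
We shall choose $x$ so that $\cS(x)$ is close to a rectangle. Its circumcenter is then very sensitive to the failure of $\varphi'$ to preserve midpoints. The next lemma supplies the parameters.

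\begin{lemma}\label{lem:param}
Let $J\subseteq\inte\dom\varphi$ be an open interval on which $\varphi'$ is not affine. Then there are $z\in J$, $h>0$, $u>v>0$ and $s\in\{-h,h\}$ such that $z\pm h$ and $z\pm u$ belong to $J$ and the following holds. With
\[
g_\pm:=\varphi'(z\pm h),\quad g_0:=\varphi'(z),\quad\Delta:=g_++g_--2g_0,\quad\psi(t):=\tfrac12\big(\varphi'(z+t)-\varphi'(z-t)\big),
\]
we have $\Delta\neq0$ and
\begin{subequations}\label{eq:param}
\begin{align}
4\big(v\psi(u)+u\psi(v)\big)&=h(3g_++g_0-4g_-),\label{eq:param1}\\
2(u+v)\big(\psi(u)-\psi(v)\big)&=s\Delta.\label{eq:param2}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Take a compact interval $K\subseteq J$ on which $\varphi'$ is not affine, and $\varepsilon>0$ with $K+[-\varepsilon,\varepsilon]\subseteq J$. Let $c>0$ be the minimum of $\psi(\varepsilon)$ over $z\in K$. If $\Delta$ vanished for all $z\in K$ and all small $h$, then $\varphi'$ would be affine on every fine arithmetic progression in $K$, and hence on $K$. So we can choose $z\in K$ and $h\in\left]0,\varepsilon\right]$ such that $\Delta\neq0$ and the positive numbers
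\[
c_1:=h(3g_++g_0-4g_-)/4,\qquad c_2:=h|\Delta|/2
\]
satisfy $c_1+c_2<\varepsilon c$. Choose $s\in\{-h,h\}$ with $s\Delta>0$.

The continuous function $H(u,v):=v\psi(u)+u\psi(v)$ vanishes when $uv=0$ and is strictly increasing in each variable on $\left]0,\varepsilon\right]^2$. Moreover, $H(\varepsilon,\varepsilon)>c_1$. Hence $H(u_0,u_0)=c_1$ for some $u_0\in\left]0,\varepsilon\right[$, and $H(u,v(u))=c_1$ defines a continuous function $v\colon[u_0,\varepsilon]\to\left]0,u_0\right]$. The expression $(u+v(u))(\psi(u)-\psi(v(u)))$ vanishes at $u=u_0$. At $u=\varepsilon$ it is at least
\[
\varepsilon\psi(\varepsilon)-\varepsilon\psi(v(\varepsilon))\geq\varepsilon c-c_1>c_2.
\]
So it equals $c_2$ at some $u\in\left]u_0,\varepsilon\right[$.
\end{proof}

\begin{theorem}\label{thm:three}
Let $n=20$, and let $T_1,T_2,T_3$ be given by \eqref{eq:T}. For every open interval $J\subseteq\inte\dom\varphi$ on which $\varphi'$ is not affine, $\CC$ has a cycle of period $6$ contained in $J^{20}$. Consequently, the following statements are equivalent.
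\begin{enumerate}
\item $\varphi$ is a quadratic polynomial.
\item The backward method converges from every point of $U$.
\item Every constant vector in $U$ has a neighborhood from which the backward method converges.
\item $\CC$ has no cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $A:=R_1-R_2$, $B:=R_3-\Id$ and $L:=\Id-R_1-R_2+R_3$. The linear span of the operators $T_i-\Id$ is also spanned by $A\oplus(-A)$, $B\oplus B$ and $L\oplus L$.

Let $x=(y,y)\in U$ with $Ay\neq0$, and let $g:=\varphi'(y)$. Strict monotonicity of $\varphi'$ gives $\innp{Ay,Ag}>0$. The equation in \eqref{eq:system} corresponding to $A\oplus(-A)$ therefore forces the coefficient of $(Ay,-Ay)$ in $p-x$ to vanish. Hence the solutions of \eqref{eq:system} are the points $(y',y')$ with
\begin{equation}\label{eq:reduced}
y'\in y+\spn\{By,Ly\},\qquad\innp{y',Bg}=\innp{y',Lg}=0.
\end{equation}

Write $[\alpha,\beta]:=(\alpha,\beta,-\alpha,-\beta)$, $e:=(1,0,-1)$ and $C\zeta:=(\zeta_2,\zeta_3,\zeta_1)$. Take $z,h,u,v,s$ from Lemma~\ref{lem:param} and $j\in\Z_3$, and set
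\[
y:=z\one+\big([u,v];\ se;\ hC^je\big),\qquad y':=z\one+\big([v,u];\ -se;\ hC^{j+1}e\big).
\]
The third block shows that $Ay\neq0$. We shall prove that $y'$ is the only solution of \eqref{eq:reduced}, using only \eqref{eq:param} and the facts that $u\neq v$, $|s|=h$ and $\Delta\neq0$. These are preserved by $(u,v,s,j)\mapsto(v,u,-s,j+1)$, which has order $6$. So this will produce the required cycle.

On the first block, $R_1[\alpha,\beta]=[\beta,-\alpha]$, $R_2[\alpha,\beta]=[-\alpha,\beta]$ and $R_3[\alpha,\beta]=-[\alpha,\beta]$. On the second block, $B\eta=(\eta_3-\eta_1)e$ and $L\eta=(\eta_1+\eta_3-2\eta_2)(1,-1,0)$. On the third block, $B=C-\Id$ and $L=0$. Hence
\[
By=\big(-2[u,v];\ -2se;\ hC^j(-1,-1,2)\big),\qquad Ly=\big((u-v)[1,1];\ 0;\ 0\big),
\]
and so
\[
y'=y+By+\frac{u+v}{u-v}Ly.
\]

Set $P:=\psi(u)$ and $Q:=\psi(v)$. The first block of $g$ is $[P,Q]$ plus a vector of the form $(\alpha,\beta,\alpha,\beta)$. Vectors of the latter form are mapped to such vectors by every $R_i$, and they are orthogonal to every $[\cdot,\cdot]$. Also, $\one$ is orthogonal to the ranges of $B$ and $L$. So in all inner products below we may omit $z\one$ and use
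\begin{align*}
Bg&\equiv\big(-2[P,Q];\ -\tfrac sh(g_+-g_-)e;\ C^j(g_0-g_+,\ g_--g_0,\ g_+-g_-)\big),\\
Lg&\equiv\big((P-Q)[1,1];\ \Delta(1,-1,0);\ 0\big).
\end{align*}
By \eqref{eq:param},
\begin{align*}
\innp{y',Bg}&=-4(vP+uQ)+2h(g_+-g_-)+h(g_++g_0-2g_-)=0,\\
\innp{y',Lg}&=2(u+v)(P-Q)-s\Delta=0.
\end{align*}
Thus $y'$ solves \eqref{eq:reduced}. For uniqueness, we compute, using \eqref{eq:param2} for the last entry,
\begin{align*}
\innp{Ly,Lg}&=4(u-v)(P-Q),&\innp{By,Bg}&=8(uP+vQ)+7h(g_+-g_-),\\
\innp{Ly,Bg}&=-4(u-v)(P+Q),&\innp{By,Lg}&=-4(u+v)(P-Q)-2s\Delta=-8(u+v)(P-Q).
\end{align*}
By \eqref{eq:param1}, the determinant of the linear system \eqref{eq:reduced} is
\begin{align*}
\innp{Ly,Lg}\innp{By,Bg}-\innp{Ly,Bg}\innp{By,Lg}&=4(u-v)(P-Q)\big(7h(g_+-g_-)-8(vP+uQ)\big)\\
&=4(u-v)(P-Q)\,h\Delta\neq0.
\end{align*}
This proves the first assertion.

By Fact~\ref{fact:euclid}, (i) implies (ii), which implies (iii) and (iv). Suppose that (i) fails. Then $\varphi'$ is not affine on $\inte\dom\varphi$, since an affine derivative cannot blow up at a finite endpoint. So there is $z_0\in\inte\dom\varphi$ such that $\varphi'$ is affine on no neighborhood of $z_0$. Every neighborhood of $z_0\one$ then contains a cycle, and both (iii) and (iv) fail.
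\end{proof}

\begin{remark}
\begin{enumerate}
\item If $\varphi$ is analytic on $\inte\dom\varphi$ and not quadratic, then cycles accumulate at every constant vector in $U$. This applies to the negative entropy, the Burg entropy and the Fermi--Dirac entropy. Their Hessians are positive definite, so Theorem~\ref{thm:positive}(ii) fails for $m=3$.
\item For the same operators and every $\varphi$, the \emph{forward} method converges from all points near a constant vector $z\one\in U$. Indeed, two forward circumcenters $p,q$ of one set satisfy $\innp{\nabla f(p)-\nabla f(q),p-q}=0$, so they coincide. By \cite[Theorem~4.14(ii)]{Ouyang}, the forward iterates stay in a small sublevel set of $\D_f(\cdot,z\one)$. This set is a compact subset of $U$ that is invariant under each $T_i$, so the remaining hypotheses of \cite[Theorem~4.14(iv)]{Ouyang} follow by continuity.
\end{enumerate}
\end{remark}

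\section{Coordinate reflections}\label{sec:flips}

In this section, $\varphi$ is even, $\varphi(0)=0$, and $J:=\inte\dom\varphi$. Set
\[
J_*:=J\smallsetminus\{0\},\qquad J_+:=J\cap\left]0,+\infty\right[,\qquad\omega(u):=\varphi'(u)/u>0\quad(u\in J_*).
\]
The \emph{coordinate reflection} associated with $\Lambda\subseteq\{1,\ldots,n\}$ changes the signs of the coordinates in $\Lambda$. It is a Bregman isometry that fixes $0$. For these operators the backward mapping is always at most single-valued.

\begin{lemma}\label{lem:flip}
Let $T_1,\ldots,T_m$ be the coordinate reflections associated with $\Lambda_1,\ldots,\Lambda_m$, and set $V:=\spn\{\one_{\Lambda_i}\}_{i=1}^m$. For every $x\in J^n$ there is exactly one $p\in x\odot(\one+V)$ such that
\begin{equation}\label{eq:normal}
(\forall v\in V)\qquad\sum_l\varphi'(x_l)\,p_l\,v_l=0.
\end{equation}
Moreover, $\CC(x)=\{p\}\cap\dom f$.
\end{lemma}

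\begin{proof}
Since $(T_i-\Id)x=-2\,x\odot\one_{\Lambda_i}$, the conditions on $p$ are those of \eqref{eq:system}. They say that $p$ minimizes $\sum_{x_l\neq0}\omega(x_l)p_l^2$ over the affine subspace $x\odot(\one+V)$, and this minimizer is unique.
\end{proof}

The weights $\omega(x_l)$ are those of iteratively reweighted least squares, for which monotonicity of $\omega$ is a classical sufficient condition for descent and the critical exponent for local convergence is $3$ (see \cite{Osborne,APS2019}). Here, however, the constraint set moves with the iterate, and the critical exponent turns out to be $2$.

\subsection*{A cyclic inequality}

For a sequence $\mathbf u=(u_k)$ in $J_*$, set
\[
a_k(\mathbf u):=\varphi'(u_k)\Big(\frac{u_{k+1}^2}{u_k}-u_{k+1}\Big),\qquad b_k(\mathbf u):=\varphi'(u_k)(u_{k+2}-u_{k+1}).
\]
If $\mathbf u$ is indexed by $\Z_N$, we call it \emph{periodic} and set $\cA(\mathbf u):=\sum_{k\in\Z_N}a_k(\mathbf u)$ and $\cB(\mathbf u):=\sum_{k\in\Z_N}b_k(\mathbf u)$.

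\begin{definition}
Let $\theta\in\R$. We say that $\varphi$ satisfies $(\mathrm C_\theta)$ if
\begin{empheq}[box=\mybluebox]{equation*}
\cA(\mathbf u)\geq\theta\,\cB(\mathbf u)\quad\text{for every periodic sequence }\mathbf u\text{ in }J_+.
\end{empheq}
\end{definition}

This condition is modeled on cyclic monotonicity \cite[Section~24]{Rockafellar}. Direct computation on sequences of periods $2$ and $3$ gives
\begin{align}
\cB(u,v)&=(\varphi'(u)-\varphi'(v))(u-v),&\cA(u,v)-\cB(u,v)&=(\omega(u)-\omega(v))(v^2-u^2),\label{eq:period2}\\
\cB(u,v,v)&=0,&\cA(u,v,v)&=uv(u-v)\Big(\frac{\varphi'(v)}{v^2}-\frac{\varphi'(u)}{u^2}\Big).\label{eq:period3}
\end{align}
For $u,v\in J_+$ and a positive integer $M$, the \emph{slow passage from $v$ to $u$} is the finite sequence
\[
v,\ v,\ v+\delta,\ v+2\delta,\ \ldots,\ u-\delta,\ u,\ u,\qquad\delta:=(u-v)/M.
\]
A triple $(t,t+\delta,t+2\delta)$ contributes $\varphi'(t)\delta+\omega(t)\delta^2$ to the sum of the $a_k$ and $\varphi'(t)\delta$ to the sum of the $b_k$. So both sums, taken over the consecutive triples of the passage, tend to $\varphi(u)-\varphi(v)$ as $M\to\infty$. Viewing the passage as a periodic sequence adds the triples $(u,u,v)$ and $(u,v,v)$. For these periodic sequences,
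\begin{equation}\label{eq:slow}
\cA\to\omega(u)(v-u)^2-\D_\varphi(v,u),\qquad\cB\to-\D_\varphi(v,u).
\end{equation}

\begin{lemma}\label{lem:C}
The following statements hold.
\begin{enumerate}
\item If $\D_\varphi(v,u)\leq\omega(u)(v-u)^2$ for all $u,v\in J_+$, then $(\mathrm C_0)$ holds. This is the case if $\omega$ is nonincreasing on $J_+$.
\item If $(\mathrm C_\theta)$ holds, then $u\mapsto\varphi'(u)/u^2$ is nonincreasing on $J_+$, $J=\R$, and
\begin{equation}\label{eq:necessary}
(\forall u,v\in J_+)\qquad(1-\theta)\D_\varphi(v,u)\leq\omega(u)(v-u)^2.
\end{equation}
\item If $(\mathrm C_\theta)$ holds for some $\theta\in\R$, then it holds for some $\theta\in\left[0,1\right[$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We have
\[
a_k=\varphi'(u_k)(u_{k+1}-u_k)+\omega(u_k)(u_{k+1}-u_k)^2\geq\varphi(u_{k+1})-\varphi(u_k),
\]
and the right-hand side telescopes. If $\omega$ is nonincreasing, then $\D_\varphi(v,u)=\int_u^v(t\omega(t)-u\omega(u))\,dt\leq\frac12\omega(u)(v-u)^2$.

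(ii): The monotonicity follows from \eqref{eq:period3}. It prevents $\varphi'$ from blowing up at a finite endpoint, so $J=\R$. The inequality follows from \eqref{eq:slow}.

(iii): If $\theta<0$, combine \eqref{eq:necessary} with (i). If $\theta\geq1$, then \eqref{eq:period2} shows that $\omega$ is nonincreasing on $J_+$, and (i) applies again.
\end{proof}

\subsection*{Convergence of backward Bregman circumcenter methods}

A set \emph{positively spans} $\R^d$ if its convex conical hull is $\R^d$, or equivalently, if no nonzero linear functional is nonnegative on it. Such a set has a finite subset with the same property. A finite positively spanning family remains so under small perturbations, and $0$ is a combination of its members with strictly positive coefficients (see \cite{Davis}).

\begin{theorem}\label{thm:criterion}
The following statements are equivalent.
\begin{enumerate}
\item For every $n$ and every finite family of coordinate reflections of $\R^n$, the backward method converges from every point of $J^n$.
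\item For no $n$ and no finite family of coordinate reflections of $\R^n$ does $\CC$ have a cycle.
\item $\varphi$ satisfies $(\mathrm C_\theta)$ for some $\theta\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): This is clear.

(iii)$\Rightarrow$(i): By Lemma~\ref{lem:C}, we may take $\theta\in\left[0,1\right[$, and $J=\R$. By Lemma~\ref{lem:flip}, every point starts an orbit $(x^{(k)})_{k\in\mathbb{N}}$. Coordinates outside $\bigcup_i\Lambda_i$ never change, zero coordinates stay zero, and neither kind affects the other coordinates. Discarding finitely many iterates and then these coordinates, we may assume that $x_l^{(k)}\neq0$ for all $k,l$ and that $\nu:=\sum_i\one_{\Lambda_i}\in V$ has its entries in $[1,m]$. It suffices to prove that $x^{(k)}\to0$.

Write $x^{(k+1)}=x^{(k)}\odot r^{(k)}$ with $r^{(k)}\in\one+V$, and let $\mathbf x_l:=(x_l^{(k)})_{k\in\mathbb{N}}$. Apply \eqref{eq:normal} at step $k$ with $v=r^{(k)}-\one$ and with $v=r^{(k+1)}-\one$. This gives
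\begin{equation}\label{eq:twoidentities}
\sum_la_k(\mathbf x_l)=0,\qquad\sum_lb_k(\mathbf x_l)=0.
\end{equation}
Set $\sigma_k:=\sum_l|\varphi'(x_l^{(k)})x_l^{(k+1)}|$. By \eqref{eq:normal} with $v=\nu$, the indices with $\varphi'(x_l^{(k)})x_l^{(k+1)}<0$ contribute at least $\sigma_k/(m+1)$ to this sum. Observe that
\[
a_k(\mathbf u)-\theta b_k(\mathbf u)=\omega(u_k)u_{k+1}^2-(1-\theta)\varphi'(u_k)u_{k+1}-\theta\varphi'(u_k)u_{k+2}.
\]
Replacing $\mathbf u$ by $|\mathbf u|$ preserves the first term and does not increase the other two. If $\varphi'(u_k)u_{k+1}<0$, it lowers the second term by $2(1-\theta)|\varphi'(u_k)u_{k+1}|$. Hence \eqref{eq:twoidentities} yields
\begin{equation}\label{eq:abs}
\sum_l(a_k-\theta b_k)(|\mathbf x_l|)\leq-\frac{2(1-\theta)}{m+1}\sigma_k,\qquad\sum_la_k(|\mathbf x_l|)\leq0.
\end{equation}

Fix $K\geq1$ and $l$, and let $\mathbf u:=|\mathbf x_l|$. Form a periodic sequence from $u_0,\ldots,u_{K+1}$ and a slow passage from $u_{K+1}$ to $u_0$, identifying the first and last terms of the passage with the given terms $u_{K+1}$ and $u_0$. Its triples are $(u_k,u_{k+1},u_{k+2})$ for $k<K$, the triple $(u_K,u_{K+1},u_{K+1})$, those of the passage, and $(u_0,u_0,u_1)$. Applying $(\mathrm C_\theta)$ and letting $M\to\infty$, we obtain
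\[
0\leq\sum_{k<K}(a_k-\theta b_k)(\mathbf u)+a_K(\mathbf u)+(1-\theta)\big(\varphi(u_0)-\varphi(u_{K+1})\big)+\theta\varphi'(u_0)(u_0-u_1).
\]
Sum over $l$ and use \eqref{eq:abs} to get
\[
f(x^{(K+1)})+\frac{2}{m+1}\sum_{k<K}\sigma_k\leq f(x^{(0)})+\frac{\theta}{1-\theta}\innp{\nabla f(x^{(0)}),x^{(0)}}.
\]
Since $f\geq0$, it follows that $\sigma_k\to0$.

The sequence $(r^{(k)})$ is bounded; this is an instance of the uniform boundedness of weighted projections \cite{Stewart}. Indeed, otherwise $\norm{r^{(k)}}\to\infty$ and $r^{(k)}/\norm{r^{(k)}}\to v\in V\smallsetminus\{0\}$ along a subsequence. Along this subsequence, $\sum_lx_l^{(k)}\varphi'(x_l^{(k)})r_l^{(k)}v_l$ is eventually positive, contrary to \eqref{eq:normal}. If $R$ bounds all $|r_l^{(k)}|$, then
\[
\varphi'\big(|x_l^{(k+1)}|/R\big)\,|x_l^{(k+1)}|\leq\sigma_k\to0,
\]
and so $x^{(k)}\to0$.

(ii)$\Rightarrow$(iii): Suppose that $(\mathrm C_\theta)$ fails for every $\theta\in\R$. We construct a cycle in four steps.

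\emph{Step 1: The pairs $(\cA,\cB)$ positively span $\R^2$.} Suppose that $\alpha\cA+\beta\cB\geq0$ on all periodic sequences in $J_*$. By \eqref{eq:period3} with $u=-v$, we have $\alpha\geq0$. If $\alpha>0$, then $(\mathrm C_{-\beta/\alpha})$ holds, which is excluded. So $\alpha=0$. Since $\cB$ takes both signs by \eqref{eq:period2} and \eqref{eq:slow}, also $\beta=0$. Choose finitely many periodic sequences whose pairs positively span $\R^2$, and let $N\geq5$ be a common multiple of their periods. Then the pairs $(\cA(\mathbf u),\cB(\mathbf u))$ with $\mathbf u\in J_*^{\Z_N}$ positively span $\R^2$.

\emph{Step 2: There are no further obstructions.} For $\mathbf u\in J_*^{\Z_N}$ and $\nu>0$, define $\Phi(\mathbf u,\nu)\in\R^{N(N+1)}$ by its entries
\begin{equation}\label{eq:Phi}
\Phi_{k,j}:=\varphi'(u_k)u_{k+1}\Big(\frac{u_{j+1}}{u_j}-1\Big),\qquad\Phi_{k,*}:=\varphi'(u_k)u_{k+1}\,\nu\qquad(0\leq k,j\leq N-1).
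\end{equation}
We claim that these vectors positively span $\R^{N(N+1)}$. Suppose that
\[
\ell:=\sum_{k,j}\lambda_{k,j}\Phi_{k,j}+\sum_k\mu_k\Phi_{k,*}\geq0\quad\text{for all }(\mathbf u,\nu).
\]
Replacing each $u_k$ by $\epsilon_ku_k$, where $\epsilon\in\{-1,1\}^{\Z_N}$, multiplies $\varphi'(u_k)u_j$ by $\epsilon_k\epsilon_j$. As $N\geq5$, the $2N$ functions $\epsilon_k\epsilon_{k+1}$ and $\epsilon_k\epsilon_{k+2}$ of $\epsilon$ are orthogonal to each other and to the constants.

Letting $\nu\to\infty$ gives $\sum_k\mu_k\varphi'(u_k)u_{k+1}\geq0$. This sum has mean zero over the signs, so it vanishes identically. By orthogonality, $\mu_k=0$ for every $k$.

Fix $j$ and let $u_j\to0$ with the other variables fixed. Since $\varphi'(0)=0$,
\[
u_j\,\ell\to u_{j+1}\sum_{k\notin\{j-1,j\}}\lambda_{k,j}\varphi'(u_k)u_{k+1}.
\]
As $u_j$ may have either sign, this limit vanishes identically. By orthogonality, $\lambda_{k,j}=0$ unless $j\in\{k,k+1\}$ modulo $N$.

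Now $\Phi_{k,k}=a_k$ and $\Phi_{k,k+1}=b_k$, so $\ell=\sum_k(\alpha_ka_k+\beta_kb_k)$ for some coefficients $\alpha_k,\beta_k$. The sum of $\ell$ over the $N$ cyclic shifts of $\mathbf u$ is $(\sum_k\alpha_k)\cA(\mathbf u)+(\sum_k\beta_k)\cB(\mathbf u)$. It is nonnegative, so it vanishes by Step~1. Its $N$ summands are nonnegative, and therefore $\ell\equiv0$. The coefficient of $\epsilon_k\epsilon_{k+2}$ gives $\beta_k=0$, and then that of $\epsilon_k\epsilon_{k+1}$ gives $\alpha_k=0$. This proves the claim.

\emph{Step 3: Integer multiplicities.} By Step~2 and continuity, there are finitely many pairs $(\mathbf u^i,\nu_i)$ with rational entries such that the vectors $\Phi^i:=\Phi(\mathbf u^i,\nu_i)$ positively span $\R^{N(N+1)}$. Note that $\Phi(\tau\mathbf u,\nu)\to0$ as $\tau\downarrow0$. With the convention $\Phi(0,\nu):=0$, the curve
\[
\Gamma_i(t):=\lfloor t\rfloor\Phi^i+\Phi\big((t-\lfloor t\rfloor)\mathbf u^i,\nu_i\big)\qquad(t\geq0)
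\]
is therefore continuous, and $\Gamma_i(t)-t\Phi^i$ is bounded. So $E(\mathbf t):=\sum_i(\Gamma_i(t_i)-t_i\Phi^i)$ is continuous on the nonnegative orthant and takes its values in some ball $B[0;\varrho]$.

Let $Y$ be a linear right inverse of $\mathbf t\mapsto\sum_it_i\Phi^i$. Choose $\mathbf t^0$ with $\sum_it_i^0\Phi^i=0$ and with entries so large that all entries of $\mathbf t^0+Yy$ are at least $1$ for $y\in B[0;\varrho]$. By Brouwer's theorem, $y=-E(\mathbf t^0+Yy)$ for some $y\in B[0;\varrho]$. For $\mathbf t:=\mathbf t^0+Yy$, this means that $\sum_i\Gamma_i(t_i)=0$.

Listing the summands one by one and renaming them, we obtain a nonempty finite family $(\mathbf u^l,\nu_l)_{l=1}^{n_0}$, possibly with repetitions, such that
\begin{equation}\label{eq:balance}
\sum_{l=1}^{n_0}\Phi(\mathbf u^l,\nu_l)=0.
\end{equation}
Each $\mathbf u^l$ is a positive multiple of a rational sequence, so all the ratios $r_l^{(j)}:=u_{j+1}^l/u_j^l$ are rational, as are the numbers $\nu_l>0$.

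\emph{Step 4: The reflections.} Let $V_0\subseteq\R^{n_0}$ be spanned by $(\nu_l)_l$ and the vectors $r^{(j)}-\one$. By \eqref{eq:balance},
\begin{equation}\label{eq:V0}
(\forall k)(\forall v\in V_0)\qquad\sum_l\varphi'(u_k^l)u_{k+1}^lv_l=0.
\end{equation}
Adding large multiples of $(\nu_l)_l$ to the generators and clearing denominators, we see that $V_0$ is spanned by vectors $c^1,\ldots,c^d$ with positive integer entries. Let $M$ be the largest of these entries, and index $n:=n_0M$ coordinates by $(l,t)\in\{1,\ldots,n_0\}\times\Z_M$. Take the coordinate reflections associated with
\[
\Lambda_{i,s}:=\big\{(l,t):\ t\in s+\{1,\ldots,c_l^i\}\big\}\qquad(1\leq i\leq d,\ s\in\Z_M),
\]
and set $x^{(k)}_{(l,t)}:=u_k^l$. Since $\sum_s\one_{\Lambda_{i,s}}$ has the entry $c_l^i$ at $(l,t)$, the space $V$ of Lemma~\ref{lem:flip} contains $(v_l)_{(l,t)}$ for every $v\in V_0$. Hence $x^{(k+1)}\in x^{(k)}\odot(\one+V)$. Furthermore, by \eqref{eq:V0},
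\[
\sum_{(l,t)\in\Lambda_{i,s}}\varphi'\big(x^{(k)}_{(l,t)}\big)x^{(k+1)}_{(l,t)}=\sum_lc_l^i\,\varphi'(u_k^l)u_{k+1}^l=0.
\]
By Lemma~\ref{lem:flip}, $(x^{(k)})$ is a periodic orbit in $J^n$. It is not constant, because $u\varphi'(u)>0$ on $J_*$ and the last sum vanishes.
\end{proof}

\begin{corollary}\label{cor:thresholds}
The following statements hold.
\begin{enumerate}
\item Let $\varphi=|\cdot|^q/q$ with $q>1$. Then the equivalent statements of Theorem~\ref{thm:criterion} hold if and only if $q\leq2$. For every $q>2$, some family of coordinate reflections also has an orbit whose norm tends to $+\infty$ geometrically.
\item Let $\kappa\geq1$. The equivalent statements of Theorem~\ref{thm:criterion} hold for every even $\varphi\in C^2(\R)$ with $1\leq\varphi''\leq\kappa$ if and only if $\kappa\leq2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): For $q\leq2$, the function $\omega(u)=u^{q-2}$ is nonincreasing on $J_+$, and Lemma~\ref{lem:C}(i) applies. For $q>2$, letting $u\downarrow0$ shows that \eqref{eq:necessary} fails for every $\theta<1$. By Lemma~\ref{lem:C}(iii), no $(\mathrm C_\theta)$ holds.

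To obtain an unbounded orbit, choose the pairs $(\mathbf u^i,\nu_i)$ as in Step~3. Then replace the convention $u_N=u_0$ in \eqref{eq:Phi} by $u_N=\chi u_0$, where $\chi>1$ is rational and so close to $1$ that the vectors $\Phi^i$ still positively span. Steps~3 and~4 now give successive iterates $x^{(0)},\ldots,x^{(N)}$ with $x^{(N)}=\chi x^{(0)}\neq0$. By \eqref{eq:normal}, $\CC$ is positively homogeneous, so $x^{(k+N)}=\chi x^{(k)}$ for every $k$.

(ii): If $\kappa\leq2$, then $\omega\geq1$ and $\D_\varphi(v,u)\leq(v-u)^2$, so Lemma~\ref{lem:C}(i) applies. If $\kappa>2$, take $\delta>0$ with $2(1+\kappa\delta)<\kappa$. Take a smooth even $\varphi$ with $1\leq\varphi''\leq\kappa$ such that $\varphi''=1$ on $[0,1]$ and $\varphi''(1+\delta)=\kappa$. At $u=1+\delta$ we have $u\varphi''(u)>2\varphi'(u)$, so the derivative of $\varphi'(u)/u^2$ is positive there. By Lemma~\ref{lem:C}(ii), no $(\mathrm C_\theta)$ holds.
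\end{proof}

We finish with the function and the operators that illustrate the forward theorem in \cite{Ouyang}.

\begin{example}\label{ex:FD}
Let $f(x)=\sum_l\big(x_l\ln x_l+(1-x_l)\ln(1-x_l)\big)$ on $[0,1]^n$. For some $n$ there are finitely many operators, each replacing $x_l$ by $1-x_l$ for $l$ in some index set, such that $\CC$ has a cycle in $\left]0,1\right[^n$. With the backward mapping in place of the forward one, this cycle satisfies all hypotheses of \cite[Theorem~4.14]{Ouyang}, but it does not converge.
\end{example}

\begin{proof}
After a translation by $\frac12\one$ and the addition of a constant, $\varphi$ is even, $J$ is bounded, and the operators are coordinate reflections. Lemma~\ref{lem:C}(ii) and Theorem~\ref{thm:criterion} give a cycle.

The operators are $f$-demiclosed Bregman isometries by \cite[Example~4.10]{Ouyang}, and their common fixed points form an affine subspace containing $\frac12\one$. The mapping $\CC$ is at most single-valued by Lemma~\ref{lem:flip}, and all cluster points of the cycle lie in $U$. The remaining hypothesis is the implication
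\[
\D_f(x^{(k)},x^{(k+1)})\to0\quad\Rightarrow\quad(\forall i)\ \ \D_f(x^{(k)},T_ix^{(k)})\to0,
\]
which holds because its premise is false along a cycle.
\end{proof}

In the counterexamples of this section, $n$ and $m$ depend on $\varphi$, and our proof gives no explicit bound on them. We also do not claim that the dimension $20$ in Theorem~\ref{thm:three} is minimal, or that any cycle other than that of Example~\ref{ex:attracting} is attracting.

\end{document}
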